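\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheoremstyle{plainit}{3pt}{3pt}{\normalfont}{\parindent}{\itshape}{:}{5pt}{\thmname{#1} \thmnumber{#2}}
\theoremstyle{plainit}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{cllry}{Corollary}

\begin{document}
\title{The Exact Dwell-Time Threshold for Observer-based Event-triggered Boundary Control of a Class of Superlinear Reaction-Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which minimal dwell-times are compatible with the global boundary stabilization of a 1-D semilinear reaction-diffusion PDE. The input is held constant between updates and acts through a Robin, Neumann, or Dirichlet condition. Only the state at the opposite boundary is measured. The reaction term $f$ is known, vanishes at zero, and has a local Lipschitz constant growing at most like $\ln^{p}|u|$ with $p<1$. Let $\varepsilon$ be the diffusivity, let $a$ be the positive part of the upper limit of $f/(u\ln^{2/3}|u|)$ as $|u|\to\infty$, and put $\tau^{*}=\frac{9\sqrt3\,\pi}{2}\sqrt{\varepsilon/a^{3}}$. For every $\tau<\tau^{*}$, an observer-based event-triggered controller with dwell-time $\tau$ makes all solutions decay at any prescribed exponential rate, with an overshoot polynomial in the initial norm. If $f$ is globally Lipschitz, every $\tau$ is allowed and the overshoot is constant. For $f=\lambda u+au\ln^{2/3}(e+|u|)$ the threshold is exact: when $\tau\geq\tau^{*}$, all large multiples of any nonzero profile give unbounded solutions under every input with dwell-time $\tau$. If the exponent $2/3$ is replaced by one in $(2/3,1)$, this happens for every $\tau>0$.
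\end{abstract}

\section{Introduction}
In event-triggered control (ETC), the actuator keeps its last value until a monitored signal calls for a new one \cite{tabuada,girard}. Such a loop can be built only if its updates do not accumulate. The usual guarantee is a minimal dwell-time, that is, a lower bound on the time between updates that is valid for all initial conditions. Most designs emulate a continuous-time feedback and obtain a dwell-time from the stability analysis. That number describes the design, and it does not tell which dwell-times the plant itself allows.

For linear reaction-diffusion PDEs, event-triggered boundary control with full-state feedback was developed in \cite{espitia}. Rathnayake, Diagne, Espitia, and Karafyllis \cite{source} then treated boundary sensing. For $u_t=\varepsilon u_{xx}+\lambda u$ with Robin coefficient $q>(\lambda+\varepsilon)/(2\varepsilon)$, they proved that a dynamically triggered backstepping controller has a minimal dwell-time and gives global exponential convergence. They noted that their dwell-time is very small and that their estimate falls short of exponential stability. They also left open the exclusion of Zeno behavior for more general parabolic plants, singling out Neumann and Dirichlet actuation as difficult. Later work covers collocated sensing \cite{collocated}, periodic and self-triggered implementations \cite{petc}, performance barriers \cite{barrier}, adaptation \cite{yuan}, and modal designs \cite{kfs}. An abstract observer-based theory for linear systems with bounded input and output operators is given in \cite{baloul}, together with an example in which no triggering rule for the emulated feedback gives both a uniform dwell-time and bounded trajectories.

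Arbitrary sampling periods are known to be possible for linear heat equations with in-domain actuation and sensing \cite{llw}, and locally for semilinear equations under boundary state feedback \cite{liu}. Global designs for nonlinear plants, whether continuous-time \cite{lp}, sampled-data \cite{sf}, or event-triggered \cite{km}, assume linear growth and give sufficient conditions that restrict the size of the nonlinearity. When the input is not held, much faster growth can be handled. Null controllability holds for reaction terms of size $o(|u|\ln^{3/2}|u|)$ \cite{fcz}, and recent work goes past this exponent \cite{beyond} and reaches a cubic source in one dimension \cite{luwang}. To our knowledge, the growth that is compatible with a uniform dwell-time has not been determined.

This paper shows that the critical growth is $u\ln^{2/3}|u|$ and computes the critical dwell-time. It contributes two results.
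\begin{itemize}
\item For every known reaction term satisfying Assumption \ref{ass1}, every $\tau$ below the explicit number $\tau^{*}$ in \eqref{taustar}, and every decay rate, we construct a globally stabilizing observer-based event-triggered controller with dwell-time $\tau$. For the plant of \cite{source}, this removes the condition on $q$, admits Neumann and Dirichlet actuation, allows any dwell-time and any rate, and gives global exponential stability. The controller is not the backstepping law of \cite{source}.
\item For reaction terms $bu\ln^{p}(e+|u|)+O(|u|)$ with $b>0$ and $2/3\leq p<1$ satisfying Assumption \ref{ass1}, we prove that no dwell-time $\tau\geq\tau^{*}$ is possible. This holds even if the initial state is known and all update times and values are chosen freely. For $p>2/3$ one has $\tau^{*}=0$.
\end{itemize}

A heuristic explains the threshold. One update can remove one mode from the state, so the first surviving mode at time $t$ has index about $t/\tau$. The logarithm $y$ of the norm should then follow $\dot y=ay^{2/3}-\varepsilon\pi^{2}t^{2}/\tau^{2}$, whose large solutions come back down exactly when $4a^{3}\tau^{2}<243\pi^{2}\varepsilon$.

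The proofs borrow several classical ideas. Sign changes are followed backward in time as in Sturm's theory, in the form developed in \cite{matano,angenent}; nodal intervals are also used for controllability in \cite{luwang}. The observability estimate uses the Carleman method of \cite{fi}, and the impossibility proof adapts the invariant cones of inertial manifold theory \cite{mps}. The observer is of moving-horizon type \cite{mm}. The trigger combines a waiting time \cite{switching} with an exponentially decaying threshold \cite{seyboth}. The main additional step is Lemma \ref{lemchain}, which bounds the whole state and the held input by the mass of one nodal domain, and gives the decay of the geometric mean of these masses with the exact constant.

Section II introduces the plant and states the observation and control estimates. Section III defines the event-triggered strategy, and Section IV contains the main results. An example and the conclusion follow in Sections V and VI. The longer proofs are in the appendices.

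\textit{Notation:} We write $u[t]$ for the profile $u(\cdot,t)$, and $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_\infty$ for the norms of $L^2(0,1)$ and $L^\infty(0,1)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the plant, on $\tau$, and, in the closed-loop estimates, on the prescribed rate $\eta$.

\section{Boundary Observation and Boundary Control with Held Inputs}
The plant is
\begin{subequations}\label{plant}
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+f(x,u(x,t)),\\
u_x(0,t)&=0,\\
\theta u_x(1,t)+qu(1,t)&=U(t),
\end{align}
\end{subequations}
with $\varepsilon>0$, $u[0]\in L^2(0,1)$, and measured output $u(0,t)$. Either $\theta=1$ and $q\in\mathbb R$ (Robin actuation, including the Neumann case $q=0$), or $\theta=0$ and $q=1$ (Dirichlet actuation).

An input \textit{has dwell-time} $\tau>0$ if it is constant on the intervals $[t_j,t_{j+1})$ of a sequence with $t_0=0$ and $t_{j+1}-t_j\geq\tau$. Consecutive values may coincide, so inputs with finitely many updates are included.

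\begin{ass}\label{ass1}
The function $f:[0,1]\times\mathbb R\to\mathbb R$ is continuous, $f(x,0)=0$, and there are $\Lambda>0$ and $p\in[0,1)$ such that
\begin{equation*}
|f(x,s)-f(x,s')|\leq\Lambda\ln^{p}\big(e+\max\{|s|,|s'|\}\big)|s-s'|.
\end{equation*}
\end{ass}

We define
\begin{equation}\label{taustar}
a=\max\Big\{0,\ \limsup_{|s|\to\infty}\max_{x}\frac{f(x,s)}{s\ln^{2/3}|s|}\Big\},\qquad
\tau^{*}=\frac{9\sqrt3\,\pi}{2}\sqrt{\frac{\varepsilon}{a^{3}}},
\end{equation}
with $\tau^*=\infty$ if $a=0$ and $\tau^*=0$ if $a=\infty$. Thus $\tau<\tau^*$ means $4a^3\tau^2<243\pi^2\varepsilon$.

\begin{rmk}
If $p<2/3$, then $\tau^*=\infty$, however large $\Lambda$ is. The plant of \cite{source} corresponds to $f=\lambda s$, $\theta=1$, and $p=0$.
\end{rmk}

For $r\geq0$, put $L(r)=\ln(e+r)$ if $p>0$ and $L(r)=1$ if $p=0$. Then $L\geq1$, and $L(e^{y}r)\leq L(r)+y$ for $y\geq0$. Since $p<1$, Young's inequality gives the implication
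\begin{equation}\label{absorb}
r'\leq e^{CL(r')^{p}}r\quad\Longrightarrow\quad L(r')\leq L(r)+C'L(r)^{p}\ \text{ and }\ r'\leq e^{C'L(r)^{p}}r,
\end{equation}
where $C'$ depends only on $C$ and $p$.

\subsection{Well-posedness and Basic Estimates}
While the input is constant, a solution of \eqref{plant}, or the difference of two solutions, solves a linear system
\begin{equation}\label{lin}
w_t=\varepsilon w_{xx}+V(x,t)w,\qquad w_x(0,t)=0,\qquad\theta w_x(1,t)+qw(1,t)=U,
\end{equation}
with $U\in\mathbb R$. If the solutions involved are bounded by $r$, then $|V|\leq\Lambda L(r)^p$.

For $V=0$, let $\mathcal S(t)$ be the zero-input semigroup and let $\sigma\geq0$ be the response to $U=1$ from the zero state. The comparison principle gives
\begin{equation*}
|w[t]|\leq e^{\int_0^t\Vert V[s]\Vert_\infty ds}\big(\mathcal S(t)|w[0]|+|U|\sigma[t]\big).
\end{equation*}
By the usual heat kernel bounds, for $0<t\leq\tau$,
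\begin{align}
\Vert w[t]\Vert+t^{1/4}\Vert w[t]\Vert_\infty&\leq Ce^{\int_0^t\Vert V[s]\Vert_\infty ds}\big(\Vert w[0]\Vert+|U|\big),\label{smooth}\\
\Vert w[t]\Vert_\infty&\leq Ce^{\int_0^t\Vert V[s]\Vert_\infty ds}\big(\Vert w[0]\Vert_\infty+|U|\big).\label{sup}
\end{align}
If $|V|\leq D$, the response of \eqref{lin} to $U=1$ from the zero state is at least $e^{-Dt}\sigma$. Moreover, $\min_x\sigma(x,\tau)>0$ by the strong maximum principle and Hopf's lemma. Splitting $w$ into its free and forced parts therefore gives
\begin{equation}\label{zero}
|U|\leq Ce^{2D\tau}\Vert w[0]\Vert_\infty\quad\text{if }w[\tau]\text{ has a zero.}
\end{equation}

\begin{prop}\label{propwp}
Under Assumption \ref{ass1}, for every $u[0]\in L^2(0,1)$ and every input with dwell-time $\tau$, the system \eqref{plant} has a unique solution $u\in C^0([0,\infty);L^2(0,1))$ with $t^{1/4}\Vert u[t]\Vert_\infty$ bounded on bounded intervals. On $[0,1]\times(t_j,t_{j+1}]$, the functions $u,u_x$ are continuous and $u_t,u_{xx}$ are locally square integrable. If $u[t_j]$ is continuous, then $u$ is also continuous at $(x,t_j)$ for $x<1$. If $U=0$ on $[0,\tau)$, then
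\begin{equation}\label{first}
\sup_{0<t\leq\tau}\big(\Vert u[t]\Vert+t^{1/4}\Vert u[t]\Vert_\infty\big)\leq e^{CL(\Vert u[0]\Vert)}\Vert u[0]\Vert.
\end{equation}
\end{prop}

\textit{Proof:} It suffices to treat a constant input on $[0,\tau]$. We use the norm on the left of \eqref{first}. On a ball of radius $R$, the Lipschitz constant of $f$ at time $t$ is at most $\Lambda L(Rt^{-1/4})^p$, which is at most logarithmically singular. Hence the variation of constants formula defines a contraction on a short interval.

Let $R$ be the norm of the solution on a compact part of its interval of existence in $[0,\tau]$. By \eqref{smooth}, $R\leq e^{CL(R)^p}(\Vert u[0]\Vert+|U|)$. Then \eqref{absorb} bounds $R$, which gives global existence and \eqref{first}. The regularity is that of the heat equation with a bounded source \cite{lsu}.\hfill$\qed$

The same contraction shows that the solution depends continuously, in this norm, on $u[0]$, on the held values, and on a scalar factor multiplying $f$.

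\subsection{Boundary Observation}
The output determines both the state and an unknown constant input.

\begin{prop}\label{propcarl}
Let $0<h\leq\tau$, and let $w$ solve \eqref{lin} on $(0,h]$ with $|V|\leq D$. Then
\begin{equation*}
|U|+\Vert w[h]\Vert_\infty\leq e^{C(1+D+h^{-2})}\Vert w(0,\cdot)\Vert_{L^2(0,h)}.
\end{equation*}
\end{prop}
\textit{Proof:} The argument is given in Appendix A.

\begin{prop}\label{propobs}
Under Assumption \ref{ass1}, let $u$ and $z$ solve \eqref{plant} on $[0,\tau]$ with zero input, and let both outputs have $L^2(0,\tau)$-norm at most $2Y$. Then
\begin{equation*}
\Vert u[\tau]-z[\tau]\Vert_\infty\leq e^{CL(Y)}\Vert u(0,\cdot)-z(0,\cdot)\Vert_{L^2(0,\tau)}.
\end{equation*}
\end{prop}
\textit{Proof:} The argument is given in Appendix B.

No bound on the initial states is needed here, and the choice $z=0$ is allowed.

\subsection{Boundary Control}
The control law uses $N$ held values to cancel $N$ moments of the state.

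\begin{prop}\label{propctl}
Let Assumption \ref{ass1} hold and let $0<\tau<\tau^*$. For every continuous profile $v$ and every integer $N\geq1$, there is $(U_0,\ldots,U_{N-1})\in\mathbb R^N$ such that the solution of \eqref{plant} with $u[0]=v$ and $U=U_j$ on $[j\tau,(j+1)\tau)$ satisfies
\begin{equation}\label{moments}
\int_0^1x^iu(x,N\tau)dx=0,\qquad i=0,\ldots,N-1.
\end{equation}
Every such vector, completed by $U_N=0$, satisfies
\begin{equation}\label{plan}
|U_j|+\Vert u[t]\Vert_\infty\leq e^{CL(\Vert v\Vert_\infty)-cj^3}\Vert v\Vert_\infty
\end{equation}
for $t\in[j\tau,(j+1)\tau]$ and $0\leq j\leq N$. The constants do not depend on $v$ or $N$.
\end{prop}
\textit{Proof:} The argument is given in Appendix C.

\section{Observer-based Event-triggered Boundary Control}
The trigger monitors the continuous function
\begin{equation*}
Y(t)=\Vert u(0,\cdot)\Vert_{L^2(t-\tau,t)},\qquad t\geq\tau.
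\end{equation*}
An event starts the observer and a finite burst of updates. After the burst, the input stays at zero until $Y$ reaches a decaying threshold.

\begin{dfn}\label{def1}
Let $0<\tau<\tau^*$, $\eta>0$, and $\kappa\geq1$. The input $U$ and the estimate $\hat u$ are zero except where specified below. If $Y(\tau)=0$, there are no events. Otherwise the first event time is $T_0=\tau$. At an event time $T_k$, put
\begin{equation*}
Y_k=Y(T_k),\qquad N_k=\big\lceil\kappa L(Y_k)^{1/3}\big\rceil,\qquad S_k=T_k+(N_k+1)\tau.
\end{equation*}
\begin{enumerate}
\item (The observer) Select a zero-input solution $z$ of \eqref{plant} on $[T_k-\tau,T_k]$ such that
\begin{equation}\label{fit}
\Vert z(0,\cdot)-u(0,\cdot)\Vert_{L^2(T_k-\tau,T_k)}\leq e^{-N_k^4}Y_k.
\end{equation}
On $[T_k,S_k)$, the estimate $\hat u$ solves \eqref{plant} with the applied input and $\hat u[T_k]=z[T_k]$.
\item (The control action) Select $U_0,\ldots,U_{N_k-1}$ as in Proposition \ref{propctl}, with $v=\hat u[T_k]$ and $N=N_k$. Apply $U_j$ on $[T_k+j\tau,T_k+(j+1)\tau)$.
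\item (The event-trigger) Let $\dot m=-\eta m$ with $m(T_k)=Y_k$. With $\inf\emptyset=\infty$, the next event time is
\begin{equation}\label{trigger}
T_{k+1}=\inf\{t\geq S_k:\ Y(t)\geq m(t)\}.
\end{equation}
\end{enumerate}
\end{dfn}

Both selections can be made from the measured data. Indeed, by induction, $Y_k>0$ and $U=0$ on $[T_k-\tau,T_k)$. By continuous dependence, \eqref{fit} holds whenever $z[T_k-\tau]$ is close enough to $u[T_k-\tau]$ in $L^2(0,1)$. We fix a dense sequence in $L^2(0,1)$ and take as $z[T_k-\tau]$ its first element for which \eqref{fit} holds. The solutions of \eqref{moments} form a nonempty compact set, and we take its lexicographically smallest element. Any other selection rules would serve equally well below.

\begin{lem}\label{lemburst}
Under Assumption \ref{ass1}, there is $\kappa_0\geq1$, depending only on the plant, $\tau$, and $\eta$, such that for $\kappa\geq\kappa_0$ and every event time $T_k$,
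\begin{gather}
\Vert u[t]\Vert_\infty+\Vert\hat u[t]\Vert_\infty+|U(t)|\leq e^{CL(Y_k)}m(t),\qquad t\in[T_k,S_k),\label{burst1}\\
Y(S_k)<e^{-\eta(S_k-T_k)}Y_k.\label{burst2}
\end{gather}
\end{lem}

\textit{Proof:} Write $\ell=L(Y_k)$, $N=N_k$, and $\tilde u=u-\hat u$. Then $\ell\leq N^3/\kappa^3$ and $N\geq\kappa$. Proposition \ref{propobs} and \eqref{fit} give
\begin{equation*}
\Vert\hat u[T_k]\Vert_\infty\leq e^{C\ell}Y_k,\qquad\Vert\tilde u[T_k]\Vert_\infty\leq e^{C\ell-N^4}Y_k.
\end{equation*}
By \eqref{plan}, we have $\Vert\hat u[t]\Vert_\infty+|U(t)|\leq e^{C\ell-cj^3}Y_k$ on $[T_k+j\tau,T_k+(j+1)\tau)$ for $0\leq j\leq N$. We may assume $c\leq1/2$.

The error $\tilde u$ solves \eqref{lin} with zero input. It is continuous in the sup norm, since $\tilde u[T_k]$ is continuous and satisfies the homogeneous boundary conditions. As long as $\Vert\tilde u[t]\Vert_\infty\leq Y_k$, its potential is bounded by $C\ell$. Applying \eqref{sup} on at most $N+1$ intervals then gives
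\begin{equation*}
\Vert\tilde u[t]\Vert_\infty\leq e^{C\ell N-N^4}Y_k\leq e^{-N^4/2}Y_k<Y_k,
\end{equation*}
provided that $\kappa^3\geq2C$. By continuity, this bound holds on all of $[T_k,S_k)$. Therefore, on the $j$th interval,
\begin{equation*}
\Vert u[t]\Vert_\infty+\Vert\hat u[t]\Vert_\infty+|U(t)|\leq e^{C\ell-cj^3}Y_k.
\end{equation*}
Since $\eta\tau(j+1)-cj^3$ is bounded above, \eqref{burst1} follows. The case $j=N$ gives $Y(S_k)\leq e^{C\ell-cN^3}Y_k$. This implies \eqref{burst2}, because for large $\kappa$
\begin{equation*}
C\ell+\eta\tau(N+1)\leq(C\kappa^{-3}+2\eta\tau\kappa^{-2})N^3<cN^3.
\end{equation*}
\hfill$\qed$

\section{Main Results}

\begin{thme}\label{thm1}
Let Assumption \ref{ass1} hold. Take any $\tau\in(0,\tau^*)$ and $\eta>0$, and let $\kappa\geq\kappa_0$. For every $u[0]\in L^2(0,1)$, the plant \eqref{plant} under the strategy of Definition \ref{def1} has a unique solution on $[0,\infty)$, and the input has dwell-time $\tau$. There are $M>0$ and $\varrho\geq0$, independent of $u[0]$, such that
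\begin{equation}\label{main}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert+|U(t)|\leq M\big(1+\Vert u[0]\Vert\big)^{\varrho}e^{-\eta t}\Vert u[0]\Vert,\qquad t\geq0.
\end{equation}
If $p=0$, one can take $\varrho=0$.
\end{thme}

\textit{Proof:} The input can change only at the times $T_k+j\tau$ with $0\leq j\leq N_k$. Since $T_0=\tau$ and $T_{k+1}\geq S_k$, it has dwell-time $\tau$. Proposition \ref{propwp} and the selection rules determine the solution from one event to the next, and hence for all $t\geq0$.

On $[0,\tau)$, the estimate \eqref{main} follows from \eqref{first}. If $Y(\tau)=0$, then $u[\tau]=0$ by Proposition \ref{propobs}, and the state stays at zero. Suppose now that $Y_0=Y(\tau)>0$.

By \eqref{burst2}, \eqref{trigger}, and the continuity of $Y$, we have $Y<m$ on $[S_k,T_{k+1})$, and $Y_{k+1}=e^{-\eta(T_{k+1}-T_k)}Y_k$ whenever $T_{k+1}$ is finite. Thus $m$ does not jump at events, and
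\begin{equation*}
m(t)=e^{-\eta(t-\tau)}Y_0\quad(t\geq\tau),\qquad Y_k\leq Y_0.
\end{equation*}
For $t\in[S_k,T_{k+1})$, the input vanishes on $[t-\tau,t]$ and $\hat u[t]=0$. Proposition \ref{propobs} with $z=0$ gives $\Vert u[t]\Vert_\infty\leq e^{CL(Y_0)}m(t)$. Together with \eqref{burst1}, this yields
\begin{equation*}
\Vert u[t]\Vert_\infty+\Vert\hat u[t]\Vert_\infty+|U(t)|\leq e^{CL(Y_0)}e^{-\eta(t-\tau)}Y_0,\qquad t\geq\tau.
\end{equation*}
Finally, \eqref{first} gives $Y_0\leq e^{CL(\Vert u[0]\Vert)}\Vert u[0]\Vert$, and so $L(Y_0)\leq CL(\Vert u[0]\Vert)$. Hence the left side of \eqref{main} is at most $e^{CL(\Vert u[0]\Vert)}e^{-\eta t}\Vert u[0]\Vert$. The definition of $L$ gives both claims.\hfill$\qed$\smallskip

We next show that $\tau^*$ cannot be improved for the following reaction terms.

\begin{ass}\label{ass2}
Assumption \ref{ass1} holds with $p\in[2/3,1)$, and there is $b>0$ such that $|f(x,s)-sg(|s|)|\leq C|s|$, where $g(r)=b\ln^p(e+r)$.
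\end{ass}

In this case $a=b$ if $p=2/3$, and $a=\infty$ if $p>2/3$.

Let $\mu_0<\mu_1<\cdots$ be the eigenvalues of $-\varepsilon\,d^2/dx^2$ with the homogeneous boundary conditions of \eqref{plant}, and let $\phi_i$ be the orthonormal eigenfunctions. Write $v_i=\int_0^1v\phi_i\,dx$. Integration by parts gives
\begin{equation}\label{modal}
\dot u_i=-\mu_iu_i+\beta_iU+\int_0^1f(x,u)\phi_i\,dx,
\end{equation}
where $\beta_i=\varepsilon\phi_i(1)$ if $\theta=1$ and $\beta_i=-\varepsilon\phi_i'(1)$ if $\theta=0$. If $\theta=0$, then $\mu_i=\varepsilon\pi^2(i+\frac12)^2$ and $\phi_i=\sqrt2\cos((i+\frac12)\pi x)$. If $\theta=1$, then $\mu_i=\varepsilon\pi^2i^2+O(1)$, $\phi_i(1)\neq0$, and $|\phi_i(1)|\to\sqrt2$. In both cases,
\begin{equation}\label{spec}
\mu_i=\varepsilon\pi^2i^2+O(i+1),\qquad\mu_{i+1}-\mu_i\geq c(i+1),\qquad\Vert\phi_i\Vert_\infty\leq C,\qquad c\leq\frac{|\beta_i|}{(i+1)^{1-\theta}}\leq C.
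\end{equation}
Fix $C_0\geq1$ such that $|\beta_i|\leq C_0|\beta_k|$ whenever $i\leq k$. For $k\geq1$, define
\begin{equation*}
X_k(v)=\max_{i<k}|v_i|,\qquad\mathcal C_k=\Big\{v\in L^2(0,1)\setminus\{0\}:\ \sup_{i\geq k}|v_i|\leq\frac{X_k(v)}{6C_0}\Big\}.
\end{equation*}
The next lemma says that one held value, however large, removes at most one mode.

\begin{lem}\label{lemcone}
Let Assumption \ref{ass2} hold and let $\tau>0$. There is $k_0$ with the following property. Let $k\geq k_0$ and $h\geq\tau$, and let $u$ solve \eqref{plant} on $[0,h]$ with any constant input. If $u[0]\in\mathcal C_k$ and $X=X_k(u[0])$ satisfies $g(X)\geq\mu_{k+1}$, then
\begin{equation*}
u[h]\in\mathcal C_{k+1},\qquad X_{k+1}(u[h])\geq e^{(g(X)-\mu_{k+1})h}X.
\end{equation*}
\end{lem}
\textit{Proof:} The argument is given in Appendix D.

\begin{thme}\label{thm2}
Let Assumption \ref{ass2} hold, and let $\tau>0$ satisfy $\tau\geq\tau^*$. For every nonzero $v\in L^2(0,1)$ there is $R_0$ such that, for every $R\geq R_0$ and every input with dwell-time $\tau$, the solution of \eqref{plant} with $u[0]=Rv$ satisfies
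\begin{equation*}
\limsup_{t\to\infty}t^{-3}\ln\Vert u[t]\Vert>0.
\end{equation*}
\end{thme}

\textit{Proof:} Define $b_*>0$ by $4b_*^3\tau^2=243\pi^2\varepsilon$. If $p=2/3$, the hypothesis says that $b\geq b_*$. Hence, for $p=2/3$ as well as for $p>2/3$, we have $g(X)\geq b_*\ln^{2/3}X$ for all large $X$.

Put $\alpha=2b_*\tau/9$ and $\Theta_k=\alpha^3k^3+k^{5/2}$. Then $b_*\tau=9\alpha/2$ and $\varepsilon\pi^2\tau=3\alpha^3/2$, so that
\begin{align*}
\tau b_*\Theta_k^{2/3}&=\tfrac92\alpha^3k^2+3k^{3/2}+O(k),\\
\tau\mu_{k+1}&=\tfrac32\alpha^3k^2+O(k),\\
\Theta_{k+1}-\Theta_k&=3\alpha^3k^2+\tfrac52k^{3/2}+O(k).
\end{align*}
Consequently, there is $k_1\geq k_0$ such that
\begin{equation}\label{gain}
\tau\big(g(X)-\mu_{k+1}\big)\geq\Theta_{k+1}-\Theta_k>0\quad\text{if }k\geq k_1\text{ and }\ln X\geq\Theta_k.
\end{equation}
Since $v\neq0$ and $v_i\to0$, we can fix $k\geq k_1$ with $v\in\mathcal C_k$. Put $R_0=e^{\Theta_k}/X_k(v)$.

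Given an input with dwell-time $\tau$, subdivide its long holding intervals so that $\tau\leq t_{j+1}-t_j\leq2\tau$ for all $j$. Lemma \ref{lemcone} and \eqref{gain} give, by induction,
\begin{equation*}
u[t_j]\in\mathcal C_{k+j},\qquad\ln X_{k+j}(u[t_j])\geq\Theta_{k+j}.
\end{equation*}
Thus $\ln\Vert u[t_j]\Vert\geq\alpha^3j^3\geq(\alpha/(2\tau))^3t_j^3$.\hfill$\qed$

\begin{cllry}\label{cor}
Let $f(x,s)=\lambda(x)s+bs\ln^p(e+|s|)$, with $\lambda$ continuous, $b>0$, and $0\leq p<1$. For $\tau>0$, the following statements are equivalent.
\begin{enumerate}
\item For each $u[0]\in L^2(0,1)$, some input with dwell-time $\tau$ keeps $\Vert u[t]\Vert$ bounded.
\item For each $\eta>0$, some observer-based event-triggered controller with dwell-time $\tau$ achieves \eqref{main}.
\item Either $p<2/3$, or $p=2/3$ and $4b^3\tau^2<243\pi^2\varepsilon$.
\end{enumerate}
\end{cllry}

\textit{Proof:} Assumption \ref{ass1} holds, and 3) is the condition $\tau<\tau^*$. So 3) implies 2) by Theorem \ref{thm1}, and 2) clearly implies 1). If 3) fails, then Assumption \ref{ass2} holds and Theorem \ref{thm2} shows that 1) fails.\hfill$\qed$

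\begin{rmk}
The threshold in Corollary \ref{cor} does not depend on $\lambda$, on $q$, or on the type of actuation. Knowledge of the full state would not raise it. For reaction terms outside Assumption \ref{ass2}, we prove only that $\tau<\tau^*$ is sufficient.
\end{rmk}

\begin{rmk}
The decay estimate of \cite{source} contains the initial value of the dynamic variable, which has to be nonzero there. Here the threshold is initialized from the measurement, so the right side of \eqref{main} vanishes with $u[0]$. Under Assumption \ref{ass2}, no controller with a dwell-time can achieve $\varrho=0$. Indeed, for $u[0]=Rv$, Lemma \ref{lemcone} shows that $\Vert u[\tau]\Vert/\Vert u[0]\Vert\to\infty$ as $R\to\infty$, uniformly in the first held value.
\end{rmk}

\begin{rmk}
Unlike the backstepping law, the controller of Definition \ref{def1} is implicit. Each event requires an output fit and the solution of $N_k$ equations, where $N_k=\lceil\kappa\rceil$ if $p=0$. The analysis assumes an exact model, a continuous noise-free measurement, and negligible computation time. The constants $M$, $\varrho$, and $\kappa_0$ may be large.
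\end{rmk}

\section{Numerical Example}
We evaluate \eqref{taustar} for the parameters $\varepsilon=0.1$, $\lambda=0.25$, and $q=2.3$ of \cite{source}, where the larger of the two reported dwell-times is $2.2\times10^{-3}$ s. For this linear plant, Theorem \ref{thm1} allows every dwell-time.

Now add the term $bu\ln^p(e+|u|)$ with $b>0$. For $p<2/3$, every dwell-time is still allowed. For $p=2/3$, the allowed dwell-times are exactly those below $\tau^*\approx7.74\,b^{-3/2}$ s. This is about $61.9$ s for $b=0.25$ and $0.968$ s for $b=4$. For $2/3<p<1$, no positive dwell-time works for all initial conditions, however small $b$ is.

\section{Conclusion}
For 1-D reaction-diffusion PDEs satisfying Assumption \ref{ass1}, one boundary sensor and one boundary actuator suffice for global event-triggered stabilization at any exponential rate and with any dwell-time below $\tau^*$. Under Assumption \ref{ass2}, inputs with a dwell-time at or above $\tau^*$ cannot even keep all solutions bounded. The growth $u\ln^{2/3}|u|$ is therefore critical. It would be of interest to find the corresponding threshold when the measurement is sampled too, or when the reaction term is uncertain.

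\section*{Appendix A\\Proof of Proposition \ref{propcarl}}
We rescale time so that $\varepsilon=1$. We also replace the time interval by its second half, and call the new interval $(0,h)$ again. Then $w_t$ and $w_{xx}$ are square integrable on the whole rectangle.

Let $\delta\in(0,1)$ be small, depending only on $q$, and put
\begin{equation*}
s=\frac{1+D+h^{-2}}{\delta^2},\qquad\omega(t)=\frac{sh^4}{t^2(h-t)^2},\qquad\Phi=(1+4x-x^2)\omega,\qquad v=e^{-\Phi}w.
\end{equation*}
These functions satisfy
\begin{equation}\label{weights}
\omega\geq s,\qquad|\dot\omega|\leq2\delta\omega^{3/2},\qquad2\omega\leq\Phi_x\leq4\omega,\qquad\Phi_{xx}=-2\omega.
\end{equation}
The equation for $w$ becomes $P_1+P_2=(V-\Phi_t+\Phi_{xx})v$, where $P_1=v_t-2\Phi_xv_x$ and $P_2=-v_{xx}-\Phi_x^2v$. Hence $P_1P_2\leq\frac14(P_1+P_2)^2\leq C\delta^2\omega^3v^2$. Integration by parts gives
\begin{equation}\label{ibp}
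\iint P_1P_2=\iint\Big(2\omega v_x^2+\big(6\omega\Phi_x^2+\Phi_x\Phi_{xt}\big)v^2\Big)+\mathcal B(1)-\mathcal B(0),
\end{equation}
where
\begin{equation*}
\mathcal B(x)=\int_0^h\big(\Phi_xv_x^2+\Phi_x^3v^2-v_xv_t\big)(x,t)\,dt.
\end{equation*}
Below, the boundary conditions are used to remove $v_t$ from $\mathcal B$. In that form, \eqref{ibp} is justified by mollifying $w$ in time, which preserves the boundary conditions because $U$ is constant.

By \eqref{weights}, $6\omega\Phi_x^2\geq24\omega^3$ and $|\Phi_x\Phi_{xt}|\leq C\delta\omega^3$. For small $\delta$, it follows that
\begin{equation}\label{carl}
\iint\omega^3v^2+\mathcal B(1)\leq\mathcal B(0).
\end{equation}
At $x=0$ we have $v=e^{-\omega}w$ and $v_x=-4\omega v$. Since $\omega^3e^{-2\omega}$ is bounded,
\begin{equation*}
\mathcal B(0)=\int_0^h(128\omega^3-2\dot\omega)v^2(0,t)dt\leq C\Vert w(0,\cdot)\Vert^2_{L^2(0,h)}.
\end{equation*}
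At $x=1$ we have $\Phi_x=2\omega$. Put $z=Ue^{-4\omega}$, so that $\dot z=-4\dot\omega z$. If $\theta=0$, then $v=z$ and $-v_xv_t=4\dot\omega vv_x$. If $\theta=1$, then $v_x+(q+2\omega)v=z$, and integration by parts in time gives
\begin{equation*}
-\int_0^hv_xv_t\,dt=-\int_0^h\dot\omega\,(4zv+v^2)\,dt.
\end{equation*}
In both cases, by \eqref{weights} and Young's inequality, this term is at most $C\delta\int_0^h(\omega v_x^2+\omega^3v^2)dt$ in absolute value. Thus, for small $\delta$,
\begin{equation*}
\mathcal B(1)\geq\int_0^h(\omega v_x^2+\omega^3v^2)(1,t)\,dt\geq c\int_0^hz^2dt.
\end{equation*}
On $[h/3,2h/3]$ we have $\omega\leq Cs$. Therefore \eqref{carl} implies
\begin{equation*}
\int_{h/3}^{2h/3}\big(U^2+\Vert w[t]\Vert^2\big)dt\leq e^{Cs}\Vert w(0,\cdot)\Vert^2_{L^2(0,h)}.
\end{equation*}
Choose a time at which the integrand does not exceed its mean, and apply \eqref{smooth} from that time to $h$. The negative powers of $h$ are absorbed by $e^{Ch^{-2}}$.\hfill$\qed$

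\section*{Appendix B\\Proof of Proposition \ref{propobs}}
For $0<t\leq\tau$, put $Q(t)=L(\sup_{t\leq s\leq\tau}\Vert u[s]\Vert_\infty)$. This function is finite and nonincreasing. Let $0<t<t+h\leq\tau$, and apply Proposition \ref{propcarl} with $D=\Lambda Q(t)^p$ on every subinterval of $[t,\tau]$ of length $h$. With Young's inequality, we obtain
\begin{equation*}
Q(t+h)\leq L(Y)+C\big(Q(t)^p+h^{-2}\big)\leq\tfrac18Q(t)+C\big(L(Y)+h^{-2}\big).
\end{equation*}
For $s_i=(1+2^{-i})\tau/4$, this gives $Q(s_i)\leq\frac18Q(s_{i+1})+C4^iL(Y)$. Iterating,
\begin{equation*}
Q(\tau/2)\leq8^{-n}Q(\tau/4)+CL(Y)\sum_{i<n}2^{-i}.
\end{equation*}
Letting $n\to\infty$ yields $Q(\tau/2)\leq CL(Y)$. The same bound holds for $z$. Hence $u-z$ solves \eqref{lin} on $[\tau/2,\tau]$ with $|V|\leq CL(Y)$, and Proposition \ref{propcarl} finishes the proof.\hfill$\qed$

\section*{Appendix C\\Proof of Proposition \ref{propctl}}
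A \textit{chain of order} $n$ for a continuous profile $v$ is a list of nonempty sets $E_0,\ldots,E_n$ with three properties. Each $E_i$ is a union of connected components of $\{x\in[0,1):v(x)\neq0\}$. Each $E_i$ lies entirely to the left of $E_{i+1}$. The sign of $v$ is constant on each $E_i$ and alternates with $i$.

\begin{lem}\label{lemchain}
Let $w$ solve \eqref{lin} on $[0,\tau]$, with $w[0]$ continuous, $|V|\leq D$, and $V\leq D_+$. If $w[\tau]$ has a chain $E_0,\ldots,E_n$ with $n\geq1$, then $w[0]$ has a chain $E'_0,\ldots,E'_{n-1}$. If $n\geq3$, this chain can be chosen so that $d_i=\Vert w[\tau]\Vert_{L^2(E_i)}$ and $d_i'=\Vert w[0]\Vert_{L^2(E_i')}$ satisfy
\begin{gather}
\sum_{i=1}^{n-2}\ln d_i\leq\sum_{i=1}^{n-2}\ln d_i'+(n-2)\tau D_+-\varepsilon\pi^2\tau(n-2)^3,\label{mean}\\
|U|+\Vert w[\tau]\Vert_\infty\leq e^{C(1+D)}\min_{1\leq i\leq n-2}d_i'.\label{small}
\end{gather}
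\end{lem}

\textit{Proof:} \textit{Step 1: Nodal domains.} The function $w$ is bounded and continuous on $\mathcal R=([0,1]\times[0,\tau])\setminus\{(1,0)\}$. A nodal domain is a connected component of $\{w\neq0\}$ in $\mathcal R$. It is relatively open and polygonally connected. We call $t=0$ the bottom of $\mathcal R$ and $t=\tau$ its top.

For a union $\Omega$ of nodal domains, let $\Omega(t)$ be its slice at time $t$, and put $w_\Omega=w1_\Omega$. This function is continuous. Away from $t=0$ it belongs to $H^1$, with derivatives $1_\Omega w_x$ and $1_\Omega w_t$. To see this, note that $1_\Omega\,\mathrm{sgn}(w)\max\{|w|-\delta,0\}$ coincides locally with $0$ or with $\mathrm{sgn}(w)\max\{|w|-\delta,0\}$, and let $\delta\to0$.

Define $\mathcal E(v,\varphi)=\int_0^1(v_t\varphi+\varepsilon v_x\varphi_x-Vv\varphi)dx$. For almost every $t$ and all $\varphi\in H^1(0,1)$,
\begin{equation}\label{weak}
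\mathcal E(w,\varphi)=\varepsilon w_x(1,t)\varphi(1),\qquad\mathcal E(w_\Omega,\varphi)=\varepsilon\sum\big[w_x\varphi\big]_{x_-}^{x_+},
\end{equation}
where the sum runs over the intervals, with endpoints $x_-<x_+$, that make up $\Omega(t)$. The choice $\varphi=w_\Omega[t]$ gives
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\Vert w_\Omega\Vert^2=-\varepsilon\Vert(w_\Omega)_x\Vert^2+\int_0^1Vw_\Omega^2dx+\varepsilon w_x(1,t)w_\Omega(1,t).
\end{equation}
If $Uw_\Omega(1,t)\leq0$ for all $t$, the last term is at most $\varepsilon|q|w_\Omega^2(1,t)$, and it vanishes if $\theta=0$. If in addition $\Omega$ misses the bottom, the trace inequality and Gronwall's lemma give $w_\Omega=0$. Thus a nodal domain that misses the bottom must touch the side $x=1$ and have the sign of $U$.

\textit{Step 2: The chain at $t=0$.} We use the fact that two paths in a rectangle must meet if their endpoints interlace along its boundary. Let $\Omega_i$ be the union of the nodal domains that meet $E_i\times\{\tau\}$.

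For $i\leq n-1$, every domain in $\Omega_i$ meets the bottom. Otherwise, by Step 1, it has the sign of $U$ and contains a path from $E_i\times\{\tau\}$ to the side $x=1$. A domain in $\Omega_{i+1}$ has the opposite sign, so it contains a path from $E_{i+1}\times\{\tau\}$ to the bottom. These paths would meet, which is impossible.

Hence $E_i'=\Omega_i(0)$ is nonempty for $i\leq n-1$. Any two points of $E'_i$ and $E'_{i+1}$ are joined to $E_i\times\{\tau\}$ and $E_{i+1}\times\{\tau\}$ by disjoint paths, so $E_i'$ lies to the left of $E'_{i+1}$. Therefore $E_0',\ldots,E'_{n-1}$ is a chain. The sets $\Omega_0,\ldots,\Omega_{n-1}$ are disjoint, since a common domain would give a common point at the bottom. For $1\leq i\leq n-2$, the paths from top to bottom in $\Omega_{i-1}$ and $\Omega_{i+1}$ prevent $\Omega_i$ from touching the sides $x=0$ and $x=1$.

\textit{Step 3: Proof of \eqref{mean}.} Let $1\leq i\leq n-2$. For $t>0$, the slice $\Omega_i(t)$ is a nonempty union of intervals at whose endpoints $w$ vanishes. Each interval has length at most the measure $|\Omega_i(t)|$. Poincar\'e's inequality and \eqref{energy} give
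\begin{equation*}
\frac{d}{dt}\ln\Vert w_{\Omega_i}[t]\Vert\leq D_+-\frac{\varepsilon\pi^2}{|\Omega_i(t)|^2}.
\end{equation*}
Since $\sum_i|\Omega_i(t)|\leq1$, Jensen's inequality gives $\sum_{i=1}^{n-2}|\Omega_i(t)|^{-2}\geq(n-2)^3$. We sum over $i$, integrate in time, and use $d_i\leq\Vert w_{\Omega_i}[\tau]\Vert$. This proves \eqref{mean}.

\textit{Step 4: Proof of \eqref{small}.} Fix $1\leq i\leq n-2$ and write $\Omega=\Omega_i$. After a change of sign, $w>0$ on $\Omega$. Then $w_x(x_-,t)\geq0\geq w_x(x_+,t)$ in \eqref{weak}, so
\begin{equation}\label{sub}
\mathcal E(w_\Omega,\varphi)\leq0\quad\text{for all }\varphi\geq0.
\end{equation}
Choose a simple polygonal path in $\Omega$ that joins the top to the bottom and meets them only at its ends. Extend it by vertical rays and mollify the indicator of the region to its right. This gives a smooth function $\chi$ on $\mathcal R$ with $0\leq\chi\leq1$, which is $0$ near $x=0$, is $1$ near $x=1$, and has gradient supported in $\Omega$. Put
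\begin{equation*}
w^R=\chi(w-w_\Omega),\qquad w^L=(1-\chi)(w-w_\Omega).
\end{equation*}
Since $w-w_\Omega$ vanishes near the support of $\nabla\chi$, we obtain from \eqref{weak}
\begin{equation}\label{split}
\mathcal E(w^R,\varphi)=\varepsilon w_x(1,t)\varphi(1)-\mathcal E(w_\Omega,\chi\varphi),\qquad\mathcal E(w^L,\varphi)=-\mathcal E(w_\Omega,(1-\chi)\varphi).
\end{equation}

Let $W^R$ solve \eqref{lin} with input $U$ from $w^R[0]$, and let $H^R$ solve it with zero input from $w_\Omega[0]$. Let $W^L$ and $H^L$ solve the same PDE from $w^L[0]$ and $w_\Omega[0]$, with homogeneous Neumann conditions at both ends. For either sign, the function $\zeta=w_\Omega\pm(w^R-W^R)-H^R$ vanishes at $t=0$. By \eqref{split}, and by \eqref{sub} applied to $(1\mp\chi)\varphi$,
\begin{equation*}
\mathcal E(\zeta,\varphi)\leq\varepsilon\big(\pm(w_x-W^R_x)-H^R_x\big)(1,t)\,\varphi(1)\quad\text{for all }\varphi\geq0.
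\end{equation*}
Take $\varphi=\max\{\zeta[t],0\}$. If $\theta=1$, the right side equals $-\varepsilon q\varphi(1)^2$. If $\theta=0$, it vanishes because $\zeta(1,t)=0$. The trace inequality and Gronwall's lemma give $\zeta\leq0$. The same argument, without a boundary term, applies to $w^L$. Hence
\begin{equation*}
|w^R-W^R|\leq H^R-w_\Omega,\qquad|w^L-W^L|\leq H^L-w_\Omega.
\end{equation*}
Since $w^R(0,t)=w^L(1,t)=0$ and $w=w^R+w^L+w_\Omega$, it follows that
\begin{equation*}
|W^R(0,t)|\leq H^R(0,t),\qquad|W^L(1,t)|\leq H^L(1,t),\qquad|w|\leq|W^R|+|W^L|+H^R+H^L.
\end{equation*}
By \eqref{smooth}, both $H^R$ and $H^L$ are at most $Ce^{D\tau}t^{-1/4}d_i'$. We apply Proposition \ref{propcarl} to $W^R$, and to $W^L(1-x,t)$ with $\theta=1$, $q=0$, and zero input. This bounds $|U|$, $\Vert W^R[\tau]\Vert_\infty$, and $\Vert W^L[\tau]\Vert_\infty$ by $e^{C(1+D)}d_i'$, and \eqref{small} follows.\hfill$\qed$\smallskip

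We now prove Proposition \ref{propctl}. We first show that every solution of \eqref{moments} satisfies \eqref{plan}, and then deduce that a solution exists.

\textit{Step 1: Chains at all sampling times.} We use backward uniqueness: a zero-input solution of \eqref{lin} with bounded $V$ that vanishes at some time vanishes at all earlier times \cite{ghidaglia}. If $u[N\tau]=0$, the boundary condition gives $U_{N-1}=0$, and hence $u[(N-1)\tau]=0$. Repeating this, $u$ and all the $U_j$ vanish, and \eqref{plan} is trivial.

Otherwise $u[N\tau]$ changes sign at least $N$ times. Indeed, with fewer changes, some nonzero polynomial of degree less than $N$ would have the same sign as $u[N\tau]$, contradicting \eqref{moments}. So $u[N\tau]$ has a chain of order $N$. Applying Lemma \ref{lemchain} repeatedly, we obtain a chain $E_0^j,\ldots,E_j^j$ for $u[j\tau]$, for each $0\leq j\leq N$.

\textit{Step 2: A recursion.} Put $r_j=\Vert u[j\tau]\Vert_\infty$, $\ell_j=L(r_j)$, and
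\begin{equation*}
R_j=|U_j|+\sup_{j\tau\leq t\leq(j+1)\tau}\Vert u[t]\Vert_\infty.
\end{equation*}
For $j<N$ the profile $u[(j+1)\tau]$ has a zero, and $U_N=0$. Thus \eqref{sup} and \eqref{zero} give $R_j\leq e^{CL(R_j)^p}r_j$. By \eqref{absorb},
\begin{equation}\label{onestep}
L(R_j)\leq\ell_j+C\ell_j^p,\qquad R_j\leq e^{C\ell_j^p}r_j,\qquad0\leq j\leq N.
\end{equation}
Since $r_{j+1}\leq R_j$, this proves \eqref{plan} and $\ell_j\leq C\ell_0$ for $j\leq2$. We may therefore assume $N\geq3$.

Because $\tau<\tau^*$, we can fix $A$, $A_1$, and $B$ with
\begin{equation}\label{AB}
a\tau<A<A_1,\qquad0<B<\varepsilon\pi^2\tau,\qquad4A_1^3<243B.
\end{equation}
By \eqref{taustar} and \eqref{onestep}, the potential $V=f(x,u)/u$, taken to be zero where $u=0$, satisfies $|V|\leq C\ell_j^p$ and $\tau V\leq A\ell_j^{2/3}+C$ on the $j$th interval. For $2\leq j\leq N$, define
\begin{equation*}
M_j=\frac1{j-1}\sum_{i=1}^{j-1}\ln\Vert u[j\tau]\Vert_{L^2(E_i^j)}.
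\end{equation*}
Let $2\leq j<N$ and use Lemma \ref{lemchain} with $n=j+1$. The estimate \eqref{small} gives $\ln r_{j+1}\leq M_j+C\ell_j^p$. This also bounds the last of the $j$ terms in $jM_{j+1}$, and \eqref{mean} bounds the sum of the others. Hence
\begin{equation*}
jM_{j+1}\leq jM_j+(j-1)\big(A\ell_j^{2/3}+C\big)-\varepsilon\pi^2\tau(j-1)^3+C\ell_j^p.
\end{equation*}
Since $\varepsilon\pi^2\tau(j-1)^3/j\geq B(j+1)^2-C$, there is a constant $C_1$ such that
\begin{align}
\ln r_{j+1}&\leq M_j+C_1\ell_j^p,\label{rec1}\\
M_{j+1}&\leq M_j+A\ell_j^{2/3}-B(j+1)^2+C_1+C_1\ell_j^p/j.\label{rec2}
\end{align}

\textit{Step 3: The bound $\ell_j\leq C\ell_0$ for all $j\leq N$.} This is trivial if $p=0$, so let $p>0$. Let $\psi$ solve
\begin{equation*}
\psi'(s)=\max\{A_1\psi(s)^{2/3}-Bs^2,0\},\qquad\psi(0)=1.
\end{equation*}
As long as $\xi=s\psi^{-1/3}$ is below $\sqrt{A_1/B}$, we have
\begin{equation*}
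s\xi'=\xi\Big(1-\frac{A_1\xi-B\xi^3}{3}\Big)\geq\xi\Big(1-\sqrt{\frac{4A_1^3}{243B}}\Big).
\end{equation*}
The last factor is positive by \eqref{AB}. Hence $\xi$ reaches $\sqrt{A_1/B}$ at a finite $s$, and $\psi$ is constant from then on. In particular, $\psi$ is bounded.

Choose $\delta>0$ with $A(1+\delta)^{2/3}+\delta\leq A_1$, and put $C_2=C_1((1+\delta)\sup\psi)^p$. Since $p<1$, there is $K_0\geq1$ such that, for all $K\geq K_0$,
\begin{equation}\label{K}
C_1+C_2K^{3p-1}\leq\delta K^2,\qquad2+C_2K^{3p}(2+\ln K)\leq\delta K^3.
\end{equation}
Take $K=\max\{K_0,\ell_2^{1/3}\}$ and define
\begin{equation*}
\Psi_j=K^3\psi(j/K),\qquad\Delta_j=C_2K^{3p}\sum_{1\leq i<j,\ i\leq K}\frac1i.
\end{equation*}
The sequence $\Psi_j$ is nondecreasing, and
\begin{equation*}
\Psi_j\geq K^3,\qquad\Psi_{j+1}-\Psi_j\geq A_1\Psi_j^{2/3}-B(j+1)^2,\qquad\Delta_j\leq C_2K^{3p}(1+\ln K).
\end{equation*}
We claim that
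\begin{equation}\label{ind}
M_j\leq\Psi_j+\Delta_j,\qquad\ell_j\leq(1+\delta)\Psi_j,\qquad2\leq j\leq N.
\end{equation}
This holds for $j=2$, because $M_2\leq\ln r_2\leq\ell_2\leq K^3$. Suppose it holds for some $j<N$. Then $C_1\ell_j^p\leq C_2K^{3p}$. Treating $j\leq K$ and $j>K$ separately and using \eqref{K}, we find
\begin{equation*}
C_1+C_1\ell_j^p/j\leq\Delta_{j+1}-\Delta_j+\delta\Psi_j^{2/3}.
\end{equation*}
So \eqref{rec2} gives
\begin{equation*}
M_{j+1}\leq\Psi_j+A_1\Psi_j^{2/3}-B(j+1)^2+\Delta_{j+1}\leq\Psi_{j+1}+\Delta_{j+1}.
\end{equation*}
By \eqref{rec1} and \eqref{K},
\begin{equation*}
\ell_{j+1}\leq2+\max\{0,\ln r_{j+1}\}\leq2+\Psi_j+\Delta_j+C_2K^{3p}\leq(1+\delta)\Psi_{j+1}.
\end{equation*}
This proves \eqref{ind}. Since $\psi$ is bounded, $\ell_j\leq CK^3\leq C\ell_0$.

\textit{Step 4: Proof of \eqref{plan}.} We insert $\ell_j\leq C\ell_0$ in \eqref{rec2}, sum over $j$ starting from $M_2\leq\ln r_2$, and use \eqref{rec1} and \eqref{onestep}. For $3\leq j\leq N$, this gives
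\begin{equation*}
\ln R_j\leq\ln r_0+C\ell_0^{2/3}j+C\ell_0^p\ln j-\tfrac B3(j-1)^3.
\end{equation*}
Here $(j-1)^3/3\geq j^3/12$. By Young's inequality, the two middle terms together are at most $C\ell_0+Bj^3/24$. This proves \eqref{plan}.

\textit{Step 5: Existence.} For $\vartheta\in[0,1]$, let $F_\vartheta:\mathbb R^N\to\mathbb R^N$ map $(U_0,\ldots,U_{N-1})$ to the moments in \eqref{moments}, computed with reaction term $\vartheta f$ and initial state $\vartheta v$. This map is jointly continuous in $\vartheta$ and the held values. The bounds on $f$ used above also hold for $\vartheta f$ with the same constants. Hence \eqref{plan} places the zeros of all the maps $F_\vartheta$ in one open ball.

The map $F_0$ is linear, and \eqref{plan} with $v=0$ shows that its kernel is trivial. Its Brouwer degree on that ball is therefore $\pm1$. By homotopy invariance, $F_1$ has a zero.\hfill$\qed$

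\section*{Appendix D\\Proof of Lemma \ref{lemcone}}
All constants below are independent of $k$, $h$, $U$, and $u$. Put
\begin{equation*}
\nu=\tfrac12(\mu_k+\mu_{k+1}),\qquad\gamma_i=|\nu-\mu_i|,\qquad\gamma=\gamma_k=\min_i\gamma_i,\qquad n_i=1+|i-k|.
\end{equation*}
By \eqref{spec}, we have $\gamma_i\geq c(k+n_i^2)$, $|\beta_i|\leq Cn_i|\beta_k|$, and $|\beta_i|\leq C\gamma_i$. Therefore
\begin{equation}\label{kernel}
\mathcal K(t):=\Big(\sum_in_i^2e^{-2\gamma_it}\Big)^{1/2}\leq Ct^{-3/4}e^{-ckt},\qquad\int_0^\infty\mathcal K(t)dt\leq Ck^{-1/4}.
\end{equation}

\textit{Step 1: Removing the main growth.} Let $R(t)=X+\Vert u[t]\Vert$ and $G(t)=g(R(t))$. Since $rg'(r)$ is bounded,
\begin{equation*}
r|g(r)-g(R)|\leq Cr|\ln(r/R)|\leq C(R+r^2/R),\qquad r>0.
\end{equation*}
With Assumption \ref{ass2}, this gives $\int_0^1|f(x,u)-Gu|dx\leq CR$. Define
\begin{equation*}
\rho(t)=\exp\Big(\nu t-\int_0^tG(s)ds\Big),\qquad w=\rho u,\qquad I=\int_0^h\rho(t)dt.
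\end{equation*}
We have $G\geq g(X)\geq\nu+\gamma$. Hence $\rho(s)\leq e^{-\gamma(s-t)}\rho(t)$ for $s\geq t$, and
\begin{equation}\label{rho}
I\leq\frac1\gamma,\qquad\int_0^hs\rho(s)ds=\int_0^h\int_t^h\rho(s)\,ds\,dt\leq\frac I\gamma.
\end{equation}
By \eqref{modal},
\begin{equation*}
\dot w_i=(\nu-\mu_i)w_i+\beta_iU\rho+\xi_i,\qquad|\xi_i|\leq\Xi:=C(\Vert w\Vert+X\rho).
\end{equation*}

\textit{Step 2: Removing the input.} Put
\begin{equation*}
z_i(t)=\begin{cases}-\beta_iU\int_t^he^{-\gamma_i(s-t)}\rho(s)ds,&i\leq k,\\[2pt]
\phantom{-}\beta_iU\int_0^te^{-\gamma_i(t-s)}\rho(s)ds,&i>k.\end{cases}
\end{equation*}
Then $y_i=w_i-z_i$ satisfies $\dot y_i=(\nu-\mu_i)y_i+\xi_i$. Let $Z=\max_{i\leq k}|y_i|$ and $P=|\beta_kU|I$.

By \eqref{rho} and Jensen's inequality for the density $\rho/I$, we have $|z_k(0)|\geq P/e\geq P/3$. Since $u[0]\in\mathcal C_k$, it follows that $P\leq3Z(0)+X/(2C_0)$. For $i<k$ we have $|z_i(0)|\leq C_0P$, so $X\leq Z(0)+C_0P$. These two inequalities imply
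\begin{equation}\label{XP}
X+P\leq CZ(0).
\end{equation}

\textit{Step 3: Growth of the first $k+1$ modes.} For $i>k$ we have $|y_i(0)|\leq X$. Variation of constants and Minkowski's inequality give
\begin{equation*}
\Vert w[t]\Vert\leq\sqrt{k+1}\,Z(t)+X\mathcal K(t)+\int_0^t\mathcal K(t-s)\Xi(s)ds+C|\beta_kU|\int_0^h\mathcal K(|t-s|)\rho(s)ds.
\end{equation*}
Put $J(t)=\int_0^t\Xi(s)ds$. Integrating, and using \eqref{kernel} and \eqref{rho}, we get
\begin{equation*}
J(t)\leq C\sqrt k\int_0^tZ\,ds+Ck^{-1/4}\big(X+P+J(t)\big).
\end{equation*}
For large $k$, this and \eqref{XP} yield
\begin{equation}\label{J}
J(t)\leq C\sqrt k\int_0^tZ\,ds+Ck^{-1/4}Z(0).
\end{equation}
The function $Z$ is absolutely continuous, and $\dot Z\geq\gamma Z-\Xi$ almost everywhere. Since $\gamma\geq ck$, for large $k$ we obtain
\begin{equation*}
Z(t)\geq Z(0)+\gamma\int_0^tZ\,ds-J(t)\geq\frac12Z(0)+\frac\gamma2\int_0^tZ\,ds.
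\end{equation*}
In particular, $Z\geq Z(0)/2$ on $[0,h]$, so $Z(h)\geq\gamma\tau Z(0)/4$. Also $\int_0^hZ\,ds\leq2Z(h)/\gamma$. By \eqref{XP} and \eqref{J},
\begin{equation}\label{end}
X+P+J(h)\leq Ck^{-1/4}Z(h).
\end{equation}

\textit{Step 4: The state at time $h$.} For $i\leq k$ we have $z_i(h)=0$, so $X_{k+1}(w[h])=Z(h)$. For $i>k$, the function $e^{-\gamma_i(h-s)}$ increases in $s$ while $\rho$ decreases. Chebyshev's integral inequality gives $|z_i(h)|\leq|\beta_iU|I/(\gamma_ih)\leq CP$. Hence, by \eqref{end},
\begin{equation*}
|w_i(h)|\leq X+J(h)+CP\leq Ck^{-1/4}Z(h),\qquad i>k.
\end{equation*}
For large $k$, it follows that $Z(h)\geq X>0$ and $w[h]\in\mathcal C_{k+1}$. Finally, $u[h]=w[h]/\rho(h)$ and $1/\rho(h)\geq e^{(g(X)-\mu_{k+1})h}$.\hfill$\qed$

\end{document}
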